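# Continuous isotonic regression in several variables preserves one derivative and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous isotonic regression of a function on $[0,1]^d$ is its least squares projection on the coordinatewise nondecreasing functions. Many maximum smoothed likelihood estimators arise by applying this projection to a smooth estimate, and the projection is known to preserve continuity. We determine which Sobolev spaces $W^{s,p}$, $1\le p<\infty$, the unweighted projection preserves: those with $s<1+1/p$ if $d=1$, and only those with $s\le1$ if $d\ge2$. For $d\ge3$ and $1\le s<d-1$ the loss of smoothness is complete. On a fixed box in the cube, every increasing bi-Lipschitz function of the first coordinate agrees with the isotonic regression of some $C^s$ function. This is false for $s>d$. Already in the plane there is a $C^\infty$ function whose isotonic regression has a gradient of unbounded variation. As an application we show that, for $d\ge3$ and $1<s<d-1$, the gradient of the best monotone approximation to a $C^s$ density has no uniformly consistent estimator.

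## 1. Introduction

Order the cube $\Omega=[0,1]^d$ coordinatewise, and call $f$ *isotonic* if $f(x)\le f(y)$ whenever $x\le y$. The isotonic functions form a closed convex cone $\mathcal K$ in $L^2(\Omega)$. The *continuous isotonic regression* $g^*$ of $g\in L^2(\Omega)$ is the element of $\mathcal K$ that minimizes

$$f\mapsto\frac12\int_\Omega (f(x)-g(x))^2\,dx. \tag{1}$$

General accounts of such projections are given in Brunk (1965) and Robertson et al. (1988).

For $d=1$, Groeneboom and Jongbloed (2010) prove that $g^*$ also minimizes every Bregman divergence from $g$, and that it is continuous if $g$ is. They use this to identify maximum smoothed likelihood estimators, whose purpose is to be smooth as well as monotone. Isotonizing a smooth estimate had been studied earlier by Mammen (1991). Schmid (2020) extends both the continuity and the independence of the loss to several variables. Multivariate monotone projections are used for estimation in Lin and Dunson (2014) and Westling et al. (2020). The function $g^*$ is also the target of isotonic least squares when the true regression function $g$ is not isotonic; see Lim (2020).

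It is natural to ask how much of the smoothness of $g$ survives. In one variable, $g^*$ is obtained by replacing $g$ by constants on some intervals. This creates corners, and one expects the same regularity as for the truncation $g\mapsto\max(g,0)$. In every dimension, truncation preserves $W^{s,p}$ for $s<1+1/p$ (Bourdaud and Meyer, 1991; Oswald, 1992). We know of no earlier result of this kind for isotonic regression.

We show that the expectation is correct for $d=1$ and wrong for all $d\ge2$. In several variables, pooled regions of different orientations can meet along an edge, and the size of one then influences the fitted value on the other. We use this to make the isotonic regression compute the distribution function of a given function of $d-1$ variables. When Sard's theorem fails, that distribution function can be any increasing bi-Lipschitz function. As a result, for $d\ge3$ and data with fewer than $d-1$ derivatives, Lipschitz continuity is the optimal regularity of $g^*$.

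The functions of $d-1$ variables that we use belong to the family of counterexamples to Sard's theorem that began with Whitney (1935). They are closest to those of Almgren and Lieb (1989), who used critical sets of positive measure to show that symmetric decreasing rearrangement is discontinuous on $W^{1,p}$. The new steps are the connection with isotonic regression and the exact prescription of the distribution function.

Section 2 contains the main results, two examples, and the proofs of the results from four lemmas. Section 3 concerns estimation of the gradient of a monotone density. The lemmas are proved in the Appendix.

## 2. Main results and some examples

We write $C^s$ for the usual space of order $s$, with a Hölder condition if $s$ is not an integer, and $W^{s,p}$ for the Sobolev–Slobodeckij space. For an interval $I$ and $0<r<1$, put

$$[u]_{r,I}^p=\int_I\int_I\frac{|u(x)-u(y)|^p}{|x-y|^{1+rp}}\,dx\,dy .$$

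Lebesgue measure is denoted by $|A|$. A *lower set* is a set whose complement has an isotonic indicator. Positive constants $c$ and $C$ may change from line to line.

We use some standard properties of isotonic regression (Brunk, 1965; Robertson et al., 1988). First, $(ag+c)^*=ag^*+c$ for $a>0$. Next, for $f\in\mathcal K$ and bounded Borel functions $\Psi$,

$$\int(g-g^*)f\le0,\qquad \int(g-g^*)\Psi(g^*)=0. \tag{2}$$

Finally,

$$\|g_1^*-g_2^*\|_p\le\|g_1-g_2\|_p,\qquad 1\le p\le\infty, \tag{3}$$

which also extends the definition of $g^*$ to $L^1$. We always take the continuous version of $g^*$ if there is one.

**Theorem 1.** *Let $s>0$ and $1\le p<\infty$. The map $g\mapsto g^*$ sends $W^{s,p}(\Omega)$ into itself if and only if*

$$s\le1,\qquad\text{or}\qquad d=1\ \text{ and }\ s<1+1/p .$$

*In these cases $\|g^*\|_{W^{s,p}}\le C\|g\|_{W^{s,p}}$, with $C$ independent of $g$.*

Lemma 1 below shows that $g^*$ is Lipschitz whenever $g$ is. Our principal result says that further derivatives of $g$ may add nothing to this. For $d\ge2$, put

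$$m=d-1,\qquad B=[0,1/(4m)]^m,\qquad R=[1/2,1]\times B .$$

**Theorem 2.** (i) *Let $d\ge3$ and $1\le s<d-1$. Let $b$ be a Lipschitz function on $[1/2,1]$ with $|b|\le L$ and $1/L\le b'\le L$ a.e. Then there is $g\in C^s(\Omega)$ such that*

$$g^*(x)=b(x_1)\quad\text{for all }x\in R,$$

*and $\|g\|_{C^s}$ is bounded in terms of $d$, $s$ and $L$.*

(ii) *Let $d\ge2$ and $s>d$. Let $\mathcal B$ be the compact set, in the uniform metric, of Lipschitz functions on $[1/2,1]$ with $b(1/2)=0$ and $1\le b'\le2$. The functions $b$ that have such a representation with $g\in C^s(\Omega)$ form a meagre subset of $\mathcal B$.*

Smoother data still suffer a loss that does not occur in one variable.

**Theorem 3.** *Let $d\ge2$.*

(i) *For every $s\ge d-1$ there is $g\in C^s(\Omega)$ such that $g^*\notin W^{\sigma,p}(\Omega)$ whenever $1\le p<\infty$ and*

$$\sigma>1+\frac1p\Big(1-\frac{d-1}{s}\Big).$$

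(ii) *There is $g\in C^\infty(\Omega)$ such that $\nabla g^*$ is not of bounded variation.*

We do not determine what happens in Theorem 2 for $d-1\le s\le d$, nor whether the exponent in Theorem 3(i) is optimal for $s>d-1$. Two consequences of Theorem 2 follow.

**Example 1. No partial regularity.** Let $d\ge3$ and $1\le s<d-1$. Choose $A\subset[1/2,1]$ such that both $A$ and its complement have positive measure in every subinterval, and take $b'=1+1_A$. This gives $g\in C^s$ for which $g^*$ is not $C^1$ on any open subset of $R$. For $d=4$ this can happen with a twice continuously differentiable $g$.

**Example 2. Instability of the gradient.** Let $d\ge3$ and $1\le s<s'<d-1$. Let $b_k(1/2)=0$, and let $b_k'$ alternate between $1$ and $3$ on successive intervals of length $1/(2k)$. Then $b_k(u)\to2u-1$ uniformly. Theorem 2 gives corresponding functions $g_k$ that are bounded in $C^{s'}$, so a subsequence converges in $C^s$ to some $g$. By (3), $g^*(x)=2x_1-1$ on $R$. Along this subsequence,

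$$\|g_k-g\|_{C^s}\to0,\qquad \|\partial_1g_k^*-\partial_1g^*\|_1\ge|R|. \tag{4}$$

Hence, for $d\ge3$, isotonic regression is discontinuous on every $W^{1,p}$.

For $d=1$ it is continuous on $W^{1,2}$. Indeed, $(g^*)'$ equals $g'$ or $0$ at almost every point (see the proof of Lemma 2), so $\|(g^*)'\|_2^2=\int(g^*)'g'$. If $g_k\to g$ in $W^{1,2}$, then $(g_k^*)'\to(g^*)'$ weakly by (3), and the identity gives convergence of the norms. We leave the case $d=2$ open.

The proofs of the theorems rest on four lemmas. The first is a Pólya–Szegő inequality. Estimates of this type are familiar for other order preserving variational problems; compare Caselles et al. (2011) for total variation denoising.

**Lemma 1.** *If $g\in W^{1,1}(\Omega)$, then $g^*\in W^{1,1}(\Omega)$, and*

$$\int\Phi(\partial_ig^*)\le\int\Phi(\partial_ig)$$

*for each $i$ and each convex $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(0)=0$. In particular, $\|\partial_ig^*\|_p\le\|\partial_ig\|_p$ for $1\le p\le\infty$.*

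**Lemma 2.** *Let $d=1$, $1\le p<\infty$ and $0<r<1/p$. Then $[(g^*)']_{r,\Omega}\le C[g']_{r,\Omega}$ for all $g\in W^{1+r,p}(\Omega)$.*

The third lemma describes the mechanism. Write $x=(u,z)$ with $z\in[0,1]^m$. Fix a nonincreasing $C^\infty$ probability density $\omega$ on $[0,\infty)$ that vanishes on $[1/4,\infty)$. Then

$$\chi(z)=\prod_{i=1}^m m\,\omega(mz_i)$$

is a probability density carried by $B$.

The *quantile function* of a continuous function $\alpha$ on $[0,1]^m$ is that of $\alpha(Z)$, where $Z$ is uniform on the cube. It is continuous on $[0,1]$, because the support of the law of $\alpha(Z)$ is a compact interval.

**Lemma 3.** *Let $d\ge2$. Let $\alpha$ be an isotonic Lipschitz function on $[0,1]^m$ with $|\{\alpha\le0\}|\ge1/4$ and quantile function $q$, and put*

$$g(u,z)=\omega(u)\alpha(z)+(u-\tfrac14)\chi(z). \tag{5}$$

*Let $0<t<3/4$, and let $v$ be any minimizer over $[0,1]$ of*

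$$E_t(v)=\int_0^vq(y)\,dy-\frac{tv}4-\frac{t^2v^2}2 .$$

*Then $v\ge1/4$ and*

$$g^*(\tfrac14+tv,\,z)=t\qquad\text{for all }z\in B. \tag{6}$$

*Moreover, on $(1/4,7/16)\times B$ the function $g^*$ depends only on $u$.*

**Lemma 4.** *Let $m\ge2$ and $1\le s<m$. Let $q$ be a Lipschitz function on $[0,1]$ with $|q|\le L$ and $1/L\le q'\le L$. Then $q$ is the quantile function of an isotonic $\alpha\in C^s([0,1]^m)$ whose norm is bounded in terms of $m$, $s$ and $L$.*

**Proof of Theorem 2.** (i) By affine equivariance we may replace $b$ by $3/4+(b-b(1))/(2L)$. Then

$$b(1)=\tfrac34,\qquad \tfrac12\le b\le\tfrac34,\qquad \tfrac1{2L^2}\le b'\le\tfrac12 .$$

Put $v(u)=(u-\frac14)/b(u)$. Differentiation gives $2/9\le v'\le2$. Also $v(1)=1$ and $1/3\le v(1/2)\le1/2$.

Define $\tau$ on $[v(1/2),1]$ by $\tau(v(u))=b(u)$. Extend it continuously to $[1/4,1]$, affinely on the added interval and with $\tau(1/4)=0$. Let

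$$q(y)=\begin{cases}y-\frac14,&0\le y\le\frac14,\\[2pt] \frac14\tau(y)+y\,\tau(y)^2,&\frac14\le y\le1.\end{cases}$$

This function is increasing and bi-Lipschitz, with constants depending only on $L$. Take $\alpha$ from Lemma 4 and define $g$ by (5). Then $|\{\alpha\le0\}|=1/4$, and $\|g\|_{C^s}$ is bounded as required.

The derivative $E_t'(y)=q(y)-t/4-t^2y$ is negative on $[0,1/4]$ and has the sign of $\tau(y)-t$ on $[1/4,1]$. For $1/2\le u<1$ and $t=b(u)$, the minimizer of $E_t$ is therefore $v(u)$. Since $\frac14+b(u)v(u)=u$, equation (6) gives $g^*(u,z)=b(u)$ for $z\in B$. Continuity covers $u=1$.

(ii) Let $\mathcal B_M$ consist of those $b\in\mathcal B$ that have a representation with $\|g\|_{C^s}\le M$. A bounded subset of $C^s(\Omega)$ can be covered by $\exp(C\varepsilon^{-d/s})$ uniform balls of radius $\varepsilon$ (Kolmogorov and Tikhomirov, 1959). By (3), such a bound also holds for the closure of $\mathcal B_M$.

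A nonempty open subset of $\mathcal B$ contains $(1-\lambda)b_0+\lambda\mathcal B$ for some $b_0\in\mathcal B$ and $\lambda>0$. Covering this set takes at least $\exp(c/\varepsilon)$ balls for small $\varepsilon$, as one sees by choosing slopes $1$ or $2$ on successive intervals of length of order $\varepsilon$. Since $d/s<1$, each $\mathcal B_M$ is nowhere dense. □

**Proof of Theorem 3.** We take $g$ of the form (5), with $\alpha$ constant on many small cubes.

*Construction.* Let $x_0=1-1/(2m)$ and

$$J_n=\Big[x_0+\frac1{2m(n+1)},\ x_0+\frac1{2mn}\Big],\qquad \ell_n=|J_n|,\qquad n\ge1.$$

In $J_n$ perform $n$ stages of a Cantor construction. At stage $j$, remove an open middle gap of length $\ell_n2^{-j}/n$ from each of the $2^{j-1}$ intervals present. There remain $2^n$ intervals of length $\ell_n2^{-n-1}$, with addresses $(e_1,\dots,e_n)\in\{0,1\}^n$.

Let $\varphi_n$ equal $\sum_{j\le n}e_j2^{-mj}$ on the interval with address $(e_j)$, and let it be constant to the left and to the right of $J_n$. In the gaps, interpolate by rescaled copies of a fixed nondecreasing $C^\infty$ step that is flat at both ends. The increment across a gap of stage $j$ lies in $(0,2^{-mj}]$, and the gap has length at least $cn^{-3}2^{-j}$. Thus $\varphi_n$ is nondecreasing, and summing over the stages gives

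$$\|\varphi_n\|_{C^s}\le C_s\,n^{3s+1}2^{(s-m)n}\qquad(s\ge m).$$

Take $\kappa_n=n^{-3s-3}2^{-(s-m)n}$ for (i), and $\kappa_n=2^{-n^2}$ for (ii). Put

$$\varphi=\sum_n\kappa_n\varphi_n,\qquad \alpha(z)=\sum_{i=1}^m2^{m-i}\varphi(z_i).$$

Then $\alpha$ is isotonic and belongs to $C^s$ or $C^\infty$, respectively. It vanishes on $[0,x_0]^m$, which has volume at least $1/2$. So Lemma 3 applies. Write $g^*(u,z)=b(u)$ on $(1/4,7/16)\times B$.

Fix a large $n$, and put $N=2^{mn}$, $\kappa=\kappa_n$ and $\varepsilon=\kappa/N$. The products of the intervals remaining in $J_n$ are $N$ cubes, each of volume $V=(\ell_n/2)^m/N$. The definition of $\alpha$ interlaces the digits of the $m$ addresses. Hence $\alpha$ takes the values

$$a+k\varepsilon,\qquad k=0,\dots,N-1, \tag{7}$$

on these cubes, where $0\le a\le\sum_{l>n}\kappa_l\le n\kappa$. The last inequality holds because $l^2\kappa_l$ is decreasing. The quantile function $q$ takes each value in (7) on an interval of length at least $V$.

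*Flat pieces of $b$.* Choose a minimizer $v(t)$ of each $E_t$, and put $u(t)=\frac14+tv(t)$, so that $b(u(t))=t$ for small $t>0$. The function $v(t)$ is nondecreasing, because $E_t-E_{t'}$ is strictly increasing for $t<t'$. For small $t$ we have $E_t'(1)>0$. The minimizer is then interior, and

$$q(v(t))=t/4+t^2v(t). \tag{8}$$

Consider $t\in T=[4a+\kappa,\,4a+2\kappa]\subset[\kappa,6n\kappa]$. Since $n^2\kappa_n\to0$, equation (8) shows that $q(v(t))\in[a,a+\kappa]$ for large $n$.

Suppose that $t$ and $t'=t+8\varepsilon$ belong to $T$. By (8), $q(v(t'))-q(v(t))\ge2\varepsilon$, so a value in (7) lies strictly between these two numbers. Hence $q$ is constant on an interval $[v_1,v_2]\subset(v(t),v(t'))$ with $v_2-v_1\ge V$. Each $E_y$, $y>0$, is strictly concave on this interval and has no minimizer in its interior. Let

$$t''=\sup\{y\in[t,t']:v(y)\le v_1\}.$$

By joint continuity of $E_y(v)$, the function $E_{t''}$ has a minimizer in $[0,v_1]$ and another in $[v_2,1]$. By (6) and monotonicity, $b=t''$ on an interval of length at least $t''V\ge\kappa V$.

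Divide $T$ into $N/16$ intervals $[t_k,t_{k+1}]$ of length $16\varepsilon$, and apply the preceding argument to the middle half of each. The intervals $I_k=[u(t_k),u(t_{k+1})]$ have disjoint interiors and total length at most $6n\kappa$. Therefore at least $N/32$ of them satisfy

$$|I_k|\le192\,n\varepsilon,\qquad \int_{I_k}b'=16\varepsilon,\qquad |\{b'=0\}\cap I_k|\ge(\ell_n/2)^m\varepsilon. \tag{9}$$

*Conclusion.* Each interval in (9) contributes at least $1/(12n)$ to the essential variation of $b'$. The total variation is thus at least $2^{mn}/(384n)$ for all large $n$. This proves (ii).

For (i), the Sobolev inclusions allow us to assume $\sigma=1+r$ with $0<r<1$ and $rp>1-m/s$. In $[b']_{r,I_k}^p$, restrict one variable to $\{b'=0\}$ and apply Jensen's inequality in the other. By (9),

$$[b']^p_{r,I_k}\ge c\,n^{-C}\varepsilon^{1-rp}.$$

Now sum over $k$ and use $\varepsilon=n^{-3s-3}2^{-sn}$. This gives

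$$[b']^p_{r,(1/4,7/16)}\ge c\,n^{-C}\,2^{n(m-s+srp)}\longrightarrow\infty .$$

So $b\notin W^{\sigma,p}$. Since $g^*(u,z)=b(u)$ on a box, $g^*\notin W^{\sigma,p}(\Omega)$. □

**Proof of Theorem 1.** The case $s=1$ follows from Lemma 1 and (3). For $s<1$ we use nonlinear interpolation, as in Tartar (1972). Give $W^{1,p}$ the norm $\|f\|_p+\sum_i\|\partial_if\|_p$, and let

$$K(t,g)=\inf_f\big(\|g-f\|_p+t\|f\|_{W^{1,p}}\big).$$

Replacing $f$ by $f^*$ shows that $K(t,g^*)\le K(t,g)$. The bound follows because $W^{s,p}=(L^p,W^{1,p})_{s,p}$.

Let $d=1$. Lemmas 1 and 2 give the bound for $1<s<1+1/p$. For $g(x)=(x-\frac12)^2$, the regression equals $1/16$ on $[0,3/4]$ and $g$ on $[3/4,1]$. Its derivative has a jump, so it is not in $W^{s,p}$ for $s\ge1+1/p$.

Let $d\ge2$ and $s>1$. Since $(1-1/s)/p<s-1$, there is $s'>s$ with $1+(1-1/s')/p<s$. Theorem 3(i), applied with smoothness $\max(s',d-1)$, gives $g\in C^{s'}\subset W^{s,p}$ with $g^*\notin W^{s,p}$. □

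## 3. Application: The gradient of a monotone density

Let $X_1,\dots,X_n$ be a sample from a positive density $g$ on $\Omega$, and let $g_n$ be a smooth positive estimate of $g$. The maximum smoothed likelihood estimator of an isotonic density maximizes

$$f\mapsto\int g_n\log f-\int f$$

over the nonnegative elements of $\mathcal K$. It equals $g_n^*$; see Example 1 of Groeneboom and Jongbloed (2010) and, for several variables, Schmid (2020). Decreasing densities are covered by reflection. If $g$ is not isotonic, the estimator aims at $g^*$, the closest isotonic density in Kullback–Leibler divergence.

By (3), $g_n^*$ estimates $g^*$ at least as accurately in every $L^p$ norm as $g_n$ estimates $g$. For gradients, it matters whether the model is correct.

**Theorem 4.** (i) *Let $d\ge1$ and $1<s\le2$, and let $g$ be isotonic with $\|g\|_{C^s}\le M$. If $g_n$ is Lipschitz and $\|g_n-g\|_\infty\le1$, then*

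$$\|\partial_ig_n^*-\partial_ig\|_2\le2\|\partial_ig_n-\partial_ig\|_2+C\|g_n-g\|_\infty^{1-1/s},$$

*where $C$ depends only on $d$, $s$ and $M$.*

(ii) *Let $d\ge3$, $1<s<d-1$ and $0<\eta<1$. Let $\mathcal G$ be the class of densities on $\Omega$ with $\|g-1\|_{C^s}\le\eta$. There is $c>0$ such that, for every $n$ and every estimator $D_n$ based on $X_1,\dots,X_n$,*

$$\sup_{g\in\mathcal G}\ \mathbb E_g\|D_n-\partial_1g^*\|_1\ge c .$$

Suppose that $g_n$ and its gradient have the usual uniform errors of order $\rho_n^s$ and $\rho_n^{s-1}$, where $\rho_n=(\log n/n)^{1/(2s+d)}$. Part (i) says that, for an isotonic density, the gradient of $g_n^*$ keeps the rate $\rho_n^{s-1}$ in $L^2$. In (ii), both $g^*$ and $\partial_1g$ can be estimated at polynomial rates uniformly over $\mathcal G$, but no sample size makes the maximal risk for $\partial_1g^*$ small.

**Proof.** (i) Put $h=g_n-g_n^*$ and $\rho=\|g_n-g\|_\infty^{1/s}$. We may assume $\rho>0$. Since $g^*=g$, inequality (3) gives $\|h\|_\infty\le2\rho^s$.

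For every $\lambda>0$, the projection of $g_n^*+\lambda h$ on $\mathcal K$ is $g_n^*$. Lemma 1 therefore gives $\|\partial_ig_n^*\|_2\le\|\partial_ig_n^*+\lambda\partial_ih\|_2$. Letting $\lambda\downarrow0$, we obtain $\int\partial_ih\,\partial_ig_n^*\ge0$.

By extending and mollifying $\partial_ig$, we find a smooth $\phi$ with

$$\|\phi-\partial_ig\|_\infty\le C\rho^{s-1},\qquad\|\phi\|_{C^1}\le C\rho^{s-2}.$$

Integration by parts, including the boundary terms, gives $|\int\phi\,\partial_ih|\le C\rho^{2s-2}$. Hence

$$\|\partial_ih\|_2^2\le\int\partial_ih\,\partial_ig_n\le\|\partial_ih\|_2\big(\|\partial_ig_n-\partial_ig\|_2+C\rho^{s-1}\big)+C\rho^{2s-2}.$$

It follows that $\|\partial_ih\|_2\le\|\partial_ig_n-\partial_ig\|_2+C\rho^{s-1}$, and the triangle inequality finishes the proof.

(ii) Take the functions $g_k$ and $g$ in (4). For a small fixed $\lambda>0$, the densities

$$f_k=1+\lambda\Big(g_k-\int g_k\Big),\qquad f=1+\lambda\Big(g-\int g\Big)$$

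belong to $\mathcal G$, and $\|\partial_1f_k^*-\partial_1f^*\|_1\ge\lambda|R|$. By the triangle inequality, the sum of the risks of $D_n$ at $f_k$ and $f$ is at least

$$\lambda|R|\int\min\big(f_k^{\otimes n},f^{\otimes n}\big).$$

For fixed $n$ the integral tends to $1$ as $k\to\infty$. The assertion follows with $c=\lambda|R|/2$. □

## Appendix

**Proof of Lemma 1.** We first consider isotonic regression on the grid $\{1,\dots,k\}^d$. Let $f$ be the regression of $y$, and put $h=y-f$. Let $e$ be the $i$th unit vector, and write $Df(x)=k(f(x+e)-f(x))$ when $x+e$ is in the grid. Choose a nondecreasing selection $\Phi'$ of the subgradient of $\Phi$ with $\Phi'(0)=0$. Put $\beta=\Phi'(Df)\ge0$, and $\beta=0$ where $Df$ is undefined.

The function $\beta$ is isotonic on each level set of $f$. To see this, let $x\le x'$, $f(x)=f(x')$ and $\beta(x)>0$. Then $f(x+e)>f(x')$, which forces $x_i'=x_i$. So $x'+e$ is in the grid and $Df(x')\ge Df(x)$.

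It follows that $f+\lambda\beta$ is isotonic for small $\lambda>0$. By the reflected argument, so is $f-\lambda\beta(\cdot-e)$. Optimality of $f$ gives

$$\sum_x\beta(x)h(x)\le0\le\sum_x\beta(x)h(x+e).$$

By convexity,

$$\sum\Phi(Dy)\ge\sum\Phi(Df)+\sum\beta\,Dh\ge\sum\Phi(Df).$$

Now let $g_k$ be the step function obtained by averaging $g$ over the cubes of the grid of mesh $1/k$. Such averaging maps $\mathcal K$ into itself, so $g_k^*$ is the step function given by the discrete regression. The last display and Jensen's inequality yield

$$\int\Phi(Dg_k^*)\le\int\Phi(Dg_k)\le\int\Phi(\partial_ig),$$

where the difference quotients are set to zero on the last layer of cubes.

By the de la Vallée-Poussin criterion, the functions $Dg_k^*$ are uniformly integrable. By (3), $g_k^*\to g^*$ in $L^1$, so $Dg_k^*\to\partial_ig^*$ in the sense of distributions. The convergence therefore holds weakly in $L^1$, and weak lower semicontinuity proves the inequality. For $p=\infty$, take $\Phi(y)=(|y|-\|\partial_ig\|_\infty)_+$. □

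**Proof of Lemma 2.** Write $u=g'$, and $u_I$ for its mean over $I$. We need the fractional Hardy inequality

$$\int_I\frac{|u(y)-u_I|^p}{\operatorname{dist}(y,\partial I)^{rp}}\,dy\le C[u]_{r,I}^p,\qquad rp<1, \tag{10}$$

whose proof we recall. By scaling and symmetry, it suffices to take $I=(0,1)$ and treat the endpoint $0$. Put

$$A_j=(2^{-j-1},2^{-j}],\qquad D_j=[u]_{r,A_j\cup A_{j+1}},\qquad c_j=2^{-j(1/p-r)}|u_{A_j}-u_I|.$$

Jensen's inequality gives

$$c_0\le C[u]_{r,I},\qquad c_{j+1}\le2^{-(1/p-r)}c_j+CD_j,\qquad \int_{A_j}|u-u_I|^py^{-rp}\,dy\le C(c_j^p+D_j^p).$$

Since $\sum_jD_j^p\le2[u]_{r,I}^p$ and $r<1/p$, inequality (10) follows.

Let $I$ range over the maximal intervals of positive length on which $g^*$ is constant, and let $Z$ be the complement of their union. By Lemma 2 of Groeneboom and Jongbloed (2010), $g^*=g$ on $Z$, and $g-g^*$ has mean zero on each $I$. Hence $(g^*)'=u\,1_Z\ge0$ a.e.

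By the convex minorant characterization, the integral of $g-g^*$ over each initial segment of $I$ is nonnegative. So $g\ge g^*$ at the left end of $I$ and $g\le g^*$ at its right end, which gives $u_I\le0$. For almost all $x\in Z$ and $y\in I$ we thus have

$$0\le u(x)\le u(x)-u_I\le|u(x)-u(y)|+|u(y)-u_I| .$$

Using (10) and $\int_Z|x-y|^{-1-rp}\,dx\le C\operatorname{dist}(y,\partial I)^{-rp}$, we get

$$\int_Z\int_I\frac{u(x)^p}{|x-y|^{1+rp}}\,dy\,dx\le C\int_Z\int_I\frac{|u(x)-u(y)|^p}{|x-y|^{1+rp}}\,dy\,dx+C[u]_{r,I}^p .$$

Summing over the disjoint intervals $I$ bounds the contribution of $Z\times Z^c$ to $[(g^*)']^p_{r,\Omega}$ by $C[u]^p_{r,\Omega}$. The contribution of $Z\times Z$ is at most $[u]^p_{r,\Omega}$, and that of $Z^c\times Z^c$ is zero. □

**Proof of Lemma 3.** For lower sets $\Lambda\subset\Omega$, put

$$H(\Lambda)=\int_\Lambda(g-t)=\int_\Lambda(g-g^*)+\int_\Lambda(g^*-t).$$

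By (2), the first term on the right is nonnegative, and it vanishes for $\Lambda=\{g^*<t\}$. This set also minimizes the second term. Consequently, if $\Lambda$ minimizes $H$, then

$$g^*\le t\ \text{ a.e. on }\Lambda,\qquad g^*\ge t\ \text{ a.e. off }\Lambda. \tag{11}$$

We shall find a minimizer explicitly.

We start with an inequality for lower sets $S\subset[0,1]^m$. Write $\chi(S)=\int_S\chi$. Each factor of $\chi$ is stochastically smaller than the uniform law on $[0,1/(4m)]$, and hence than the uniform law on $[0,1]$. Thus

$$|S\cap\{z_i<1/(4m)\}|\le\chi(S)/(4m)\qquad\text{for each }i.$$

If $S$ does not contain $B$, it is covered by these $m$ slabs. Therefore

$$S\supset B\qquad\text{or}\qquad|S|\le\tfrac14\chi(S). \tag{12}$$

A closed lower set that does not contain $B$ is covered by slightly thinner slabs and has volume less than $1/4$. In particular, $S_0=\{\alpha\le0\}$ contains $B$.

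Next we bound $H$ from below. On the lower set $[0,1/4]\times S_0$ we have $g<t$, so we may assume that $\Lambda$ contains this set. Let $\Lambda_u$ be the section of $\Lambda$ at $u$. Its volume $y(u)=|\Lambda_u|$ is nonincreasing, and $y_0=y(1/4)\ge1/4$.

For $u\le1/4$ we have $\chi(\Lambda_u)=1$, and hence

$$\int_{\Lambda_u}(g-t)\,dz\ge\omega(u)\int_0^{y(u)}q+(u-\tfrac14)-t\,y(u).$$

For $u>1/4$, both alternatives in (12) give $|\Lambda_u|\le y_0\chi(\Lambda_u)$. Hence

$$\int_{\Lambda_u}(g-t)\,dz\ge(u-\tfrac14-ty_0)\,\chi(\Lambda_u)\ge\min(u-\tfrac14-ty_0,\,0).$$

The integral of the last expression over $u>1/4$ is $-t^2y_0^2/2$.

Since $y\ge y_0$ on $[0,1/4]$, we have $y_0^2\le\int\omega y^2$. Since $\omega$ and $y$ are both nonincreasing, Chebyshev's integral inequality gives $\int_0^{1/4}y\le\frac14\int\omega y$. Adding the bounds, we find

$$H(\Lambda)\ge-\frac1{32}+\int_0^{1/4}\omega(u)\,E_t(y(u))\,du\ge-\frac1{32}+\min E_t . \tag{13}$$

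Let $v$ minimize $E_t$. Since $E_t'<0$ on $[0,|S_0|]$, we have $v\ge|S_0|\ge1/4$. There is a lower set $S\supset S_0$ with $|S|=v$ and $\int_S\alpha=\int_0^vq$. If $v=|S_0|$, take $S=S_0$. Otherwise take

$$S=\{\alpha<q(v)\}\cup\{\alpha=q(v),\ z_1\le c\}$$

with a suitable $c$. Direct computation shows that $\Lambda=[0,\frac14+tv]\times S$ gives equality in (13), so it minimizes $H$. As $S\supset B$, and $g^*$ is continuous by Lemma 1, (11) implies (6).

Finally, choose a minimizer $v(t)$ for each $t$, and let $1/4<u<7/16$. Because $1/4\le v(t)\le1$, the number $\frac14+tv(t)$ is less than $u$ for small $t$ and greater than $u$ for $t$ near $3/4$. By (6) and monotonicity,

$$g^*(u,z)=\sup\{t\in(0,\tfrac34):\tfrac14+tv(t)\le u\}\qquad\text{for all }z\in B,$$

and this does not depend on $z$. □

**Proof of Lemma 4.** After an affine change of values and an increase of $L$, we may assume $q(0)=0$ and $q(1)=1$. Let $\mathcal S$ be the set of increasing bijections of $[0,1]$ whose difference quotients lie in $[1/(2L),2L]$. It is convex, compact in the uniform norm, and closed under inversion. Fix $r\in(s,m)$, and put

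$$\tau_j=2^{-mj},\qquad\gamma_j=\eta\,\tau_j^{1/r},$$

where $\eta\in(0,1)$ will be chosen small. The constants below depend only on $m$, $r$, $s$ and $L$. Since $r<m$,

$$\sum_j2^j\gamma_j\le C\eta. \tag{14}$$

*Step 1: a family of smooth isotonic functions.* Construct a Cantor set $\Gamma\subset[0,1]$ by removing, at stage $j\ge1$, an open middle gap of length $\gamma_j$ from each of the $2^{j-1}$ intervals present. By (14), this is possible for small $\eta$, and $|\Gamma|\ge1-C\eta$. For $x\in\Gamma$, let $(e_j(x))$ be its binary address. On $\Gamma^m$ define

$$N(z)=\sum_{i=1}^m2^{m-i}\sum_{j\ge1}e_j(z_i)\,\tau_j .$$

The binary digits of $N(z)$ are the interlaced digits of the addresses. So $N$ maps normalized Lebesgue measure on $\Gamma^m$ to the uniform law on $[0,1]$. The function $N$ is isotonic. Since $m\ge2$, its increment when one coordinate crosses a gap of stage $j$ lies between $\frac23\tau_j$ and $2^m\tau_j$.

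Let $\theta$ be the Beta$(r,r)$ distribution function, which belongs to $C^s(\mathbb R)$. For $x\in[0,1]$, define a random point $\xi(x)\in\Gamma$ as follows. If $x\in\Gamma$, let $\xi(x)=x$. If $x$ lies in a gap $(l,l+\gamma)$, let $\xi(x)=l+\gamma$ with probability $\theta((x-l)/\gamma)$, and $\xi(x)=l$ otherwise. For $T\in\mathcal S$, put

$$\alpha_T(z)=\mathbb E\,T\big(N(\xi_1(z_1),\dots,\xi_m(z_m))\big),$$

with independent coordinates. This function is isotonic, because $\xi(x)$ is stochastically increasing in $x$. It equals $T\circ N$ on $\Gamma^m$.

To prove smoothness, let $N_j$ be $N$ with the addresses truncated after $j$ digits. Telescoping gives $\alpha_T=\sum_{j\ge1}A_j$, where $A_j$ is the expectation of $T(N_j)-T(N_{j-1})$. Thus

$$A_j(z)=\sum_{I_1,\dots,I_m}a_{I_1,\dots,I_m}\prod_{i=1}^m\mathbb P(\xi(z_i)\in I_i).$$

Here the $I_i$ range over the intervals remaining after stage $j$, and the coefficients are bounded by $C\tau_j$.

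Each function $x\mapsto\mathbb P(\xi(x)\in I)$ is a difference of two rescaled copies of $\theta$, with scales at least $\gamma_j$. For the two extreme intervals, one copy is replaced by a constant. An interval of length $\gamma_j$ meets the supports of only a bounded number of these functions. Hence

$$\|A_j\|_{C^s}\le C\tau_j\gamma_j^{-s}=C\eta^{-s}\tau_j^{1-s/r},\qquad\text{and so}\qquad\|\alpha_T\|_{C^s}\le C\eta^{-s}. \tag{15}$$

*Step 2: the contribution of the gaps.* Let $\nu_T$ be the image under $\alpha_T$ of Lebesgue measure on $[0,1]^m\setminus\Gamma^m$. We show that $\nu_T$ has a density bounded by $C\eta$.

Let $\delta(x)=\operatorname{dist}(x,\Gamma)$, and let $\bar z\in\Gamma^m$ be obtained by moving each coordinate of $z$ to a nearest point of $\Gamma$. For $0\le y\le1/2$ we have $\theta(y)\le Cy^r$ and $\theta'(y)\ge cy^{r-1}$, and symmetric bounds hold near $1$. Moreover, $\tau_k/\gamma_k^r=\eta^{-r}$ for every $k$. The bounds on the increments of $N$ therefore give

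$$|\alpha_T(z)-T(N(\bar z))|\le C\max_i\frac{\delta(z_i)^r}{\eta^r},\qquad\partial_i\alpha_T(z)\ge c\,\frac{\delta(z_i)^{r-1}}{\eta^r}. \tag{16}$$

Let $j\ge1$ and $1\le i\le m$, and let $K$ be a product of intervals remaining after stage $j$. Put

$$Z_{j,i,K}=\Big\{z:\ \bar z\in K,\ \ \max_l\delta(z_l)\le\gamma_j,\ \ \delta(z_i)>\gamma_{j+1}\Big\}.$$

These sets cover the complement of $\Gamma^m$. Each lies in a cube of side $3\cdot2^{-j}$, and on it $\partial_i\alpha_T\ge c\tau_j/\gamma_j$ by (16). Integrate first in $z_i$, in which $\alpha_T$ is monotone. This shows that the image of Lebesgue measure on $Z_{j,i,K}$ has density at most

$$C\,2^{-j(m-1)}\gamma_j/\tau_j=C\,2^j\gamma_j .$$

By (16), this image is carried by the points within $C\tau_j$ of $T(N_j(K))$, where $N_j(K)$ is the constant value of $N_j$ on $K\cap\Gamma^m$. For distinct $K$, these centres are at least $\tau_j/(2L)$ apart. So for fixed $j$ and $i$, only a bounded number of the images overlap at any point. Summing over $i$ and $j$ and using (14) proves the claim.

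*Step 3: exact adjustment of the distribution.* For $S\in\mathcal S$ and $T=S^{-1}$, the distribution function of $\alpha_T$ is

$$y\mapsto|\Gamma|^mS(y)+\nu_T([0,y]).$$

It equals $q^{-1}$ precisely when $S$ is a fixed point of the map

$$(\mathcal FS)(y)=|\Gamma|^{-m}\big(q^{-1}(y)-\nu_{S^{-1}}([0,y])\big).$$

We have $\mathcal FS(0)=0$ and $\mathcal FS(1)=1$. By Step 2, the difference quotients of $\mathcal FS$ lie between $1/L-C\eta$ and $L|\Gamma|^{-m}$. So $\mathcal F$ maps $\mathcal S$ into itself if $\eta$ is small enough, depending only on $m$, $r$, $s$ and $L$.

The map $\mathcal F$ is continuous. Indeed, inversion is continuous on $\mathcal S$, we have $\|\alpha_T-\alpha_{T'}\|_\infty\le\|T-T'\|_\infty$, and the measures $\nu_T$ have uniformly bounded densities. Schauder's theorem gives a fixed point $S$. Then $\alpha=\alpha_{S^{-1}}$ has quantile function $q$, and (15) bounds its norm. □

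## References

Almgren, F.J., Lieb, E.H., 1989. Symmetric decreasing rearrangement is sometimes continuous. J. Amer. Math. Soc. 2, 683–773.

Bourdaud, G., Meyer, Y., 1991. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 351–360.

Brunk, H.D., 1965. Conditional expectation given a σ-lattice and applications. Ann. Math. Statist. 36, 1339–1350.

Caselles, V., Chambolle, A., Novaga, M., 2011. Regularity for solutions of the total variation denoising problem. Rev. Mat. Iberoam. 27, 233–252.

Groeneboom, P., Jongbloed, G., 2010. Generalized continuous isotonic regression. Statist. Probab. Lett. 80, 248–253.

Kolmogorov, A.N., Tikhomirov, V.M., 1959. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14 (2), 3–86.

Lim, E., 2020. The limiting behavior of isotonic and convex regression estimators when the model is misspecified. Electron. J. Stat. 14, doi:10.1214/20-EJS1714.

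Lin, L., Dunson, D.B., 2014. Bayesian monotone regression using Gaussian process projection. Biometrika 101, 303–317.

Mammen, E., 1991. Estimating a smooth monotone regression function. Ann. Statist. 19, 724–740.

Oswald, P., 1992. On the boundedness of the mapping $f\to|f|$ in Besov spaces. Comment. Math. Univ. Carolin. 33, 57–66.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, New York.

Schmid, J., 2020. Approximation, characterization, and continuity of multivariate monotonic regression functions. arXiv:2009.02317.

Tartar, L., 1972. Interpolation non linéaire et régularité. J. Funct. Anal. 9, 469–489.

Westling, T., van der Laan, M.J., Carone, M., 2020. Correcting an estimator of a multivariate monotone function with isotonic regression. Electron. J. Stat. 14, 3032–3069.

Whitney, H., 1935. A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517.
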